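# Root *n* estimates of integrated density derivative functionals for Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a positive density on the $d$-dimensional torus whose logarithm is a sum of $s$-Hölder functions of at most $\omega$ variables, such as a Markov random field with clique number $\omega$. For $s>m$, the minimax rate for the vector of integrated density partial derivative functionals of order $2m$ is shown to be $n^{-1/2}+n^{-4(s-m)/(4s+\omega)}$. Root $n$ estimation is therefore possible exactly when $s\ge 2m+\omega/4$, in every dimension and whether or not the graph is decomposable. The exact rate of each integrated squared partial derivative is also found, and the upper bounds extend to all smooth integral functionals. Above the threshold, an estimate that does not use $s$ attains the information bound of the model. At each fixed density this is possible without knowing the graph. For a known graph of bounded degree with sufficiently weak interactions, the normalized functionals have risk bounds whose constants are also independent of $d$.

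**Keywords** Cluster expansion · Curse of dimensionality · Graphical model · Information bound · Minimax rate · Sample characteristic function

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a positive density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For multi-indices $r$ and $a$, put

$$\psi_r=\int f\,\partial^r f\quad(|r|=2m),\qquad \theta_a=\int(\partial^af)^2. \tag{1}$$

We read $\psi_r$ as $(-1)^m\int\partial^af\,\partial^bf$, where $a+b=r$ and $|a|=|b|=m$. Let $\boldsymbol\psi_{2m}$ be the vector of all $\psi_r$ of order $2m$. The vector $\boldsymbol\psi_4$ determines plug-in bandwidth matrices (Chacón and Duong 2010), and $-\log\psi_0$ is the quadratic Rényi entropy.

Wu, Hsu, Chen and Yu (2014) estimated these functionals on $\mathbb R^d$ from the sample characteristic function. They obtained the information bound for a single $\psi_r$, conjectured its matrix form, and named the curse of dimensionality as a principal difficulty. Their root $n$ theory requires Fourier decay of order greater than $2m+d$.

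Some dependence on $d$ is unavoidable under smoothness alone. On Hölder classes the root $n$ rate requires $s\ge2m+d/4$ (Bickel and Ritov 1988; Birgé and Massart 1995). The ambient dimension likewise governs the later theory of efficient, nonquadratic and adaptive estimates (Laurent 1996; Kerkyacharian and Picard 1996; Mukherjee et al. 2015; Durastanti 2026).

For estimating $f$ itself, structure removes this dependence. Stone (1994) obtained the $\omega$-dimensional rate when $\log f$ has interactions of order at most $\omega$, and Vandermeulen et al. (2024a,b) obtained graph-dependent rates for Markov random fields. These results do not settle the functional problem. A one-step correction of such a density estimate leaves a remainder of order $n^{-2(s-m)/(2s+\omega)}$, which is negligible only for $s>2m+\omega/2$. Triangulating the graph gives a formula for $f$ in terms of marginals, but replaces $\omega$ by the treewidth plus one. On a square lattice $\omega=2$, whereas the treewidth is of order $\sqrt d$. We know of no earlier sharp theory for (1) on general graphs.

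This paper has four results.

1. We find the minimax rates for $\boldsymbol\psi_{2m}$, for every $\theta_a$ and for the entropy, under an arbitrary interaction structure (Theorem 1).
2. We find the information bound and attain it, without knowing $s$, everywhere above the root $n$ threshold (Theorem 2).
3. We attain that bound at each fixed density when the structure is unknown (Theorem 3).
4. For known structures of bounded degree with weak interactions, we estimate $\psi_r/\psi_0$ and $d^{-1}\log\psi_0$ with risk bounds free of $d$ (Theorem 4).

Periodicity and positivity are assumed throughout. Section 2 describes the estimates and states the results, Sect. 3 gives examples, and Sect. 4 contains the proofs.

## 2 The proposed method

We regard the target as a function of the low-dimensional marginals of $f$. We expand this function about a pilot and estimate selected frequency blocks of the expansion without bias. Such expansions and truncations go back to Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008); see also Koltchinskii and Li (2023).

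The difficulty here is that the function of the marginals is implicit and nonlocal. We show that its derivatives nevertheless obey Hölder's inequality, as ordinary products do, and that this suffices for the exact rate.

### 2.1 The proposed estimates

A *complex* $\mathcal C$ is a family of nonempty subsets of $[d]=\{1,\dots,d\}$, called *faces*, that contains all singletons and is closed under taking nonempty subsets. Put $\omega=\max_{C\in\mathcal C}|C|$ and

$$\mathcal F(\mathcal C,s,L)=\Big\{f\propto\exp\sum_{C\in\mathcal C}U_C(x_C):\ \|U_C\|_{C^s}\le L\text{ for all }C\Big\}. \tag{2}$$

The Hölder norm involves derivatives up to order $\lceil s\rceil-1$, with Hölder exponent $s-\lceil s\rceil+1$. By the Hammersley–Clifford theorem (Lauritzen 1996), a positive $C^s$ density is Markov with respect to a graph exactly when it belongs to (2) for the complex of cliques and some $L$.

We consider all functionals

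$$T(f)=\int\Phi\big(x,(\partial^\alpha f(x))_{\alpha\in\mathcal A}\big)\,dx, \tag{3}$$

where $\mathcal A$ is a finite set of multi-indices containing $0$, and $\Phi(x,z)$ is infinitely differentiable on $\{z_0>0\}$. Write $|\alpha_C|=\sum_{i\in C}\alpha_i$ and define

$$k_C=\max_{\alpha\in\mathcal A}|\alpha_C|,\qquad k=\max_Ck_C,$$

$$\gamma=\min_C\frac{4(s-k_C)}{4s+|C|},\qquad s_*=\max_C\Big(2k_C+\frac{|C|}4\Big). \tag{4}$$

We assume $s>k$. Each factor in (2) then receives fewer than $s$ derivatives, so (3) is well defined even if some $|\alpha|$ exceeds $s$. Note that $0<\gamma<1$, and that $\gamma\ge1/2$ exactly when $s\ge s_*$.

Let $J_i$ integrate out $x_i$, and set

$$P_C=\prod_{i\in C}(1-J_i)\prod_{i\notin C}J_i,\qquad \Pi=P_\emptyset+\sum_{C\in\mathcal C}P_C.$$

Thus $P_C$ retains the Fourier coefficients whose frequency has support exactly $C$. Let $V$ be the space of continuous functions fixed by $\Pi$, with the supremum norm. The function $v_f=\Pi f$ carries the same information as the marginals of $f$ on the faces.

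The map $U\mapsto\Pi e^U$ is injective on $V$, because

$$\int(U-U')(\Pi e^U-\Pi e^{U'})=\int(U-U')(e^U-e^{U'})>0\qquad(U\ne U').$$

We may therefore define $F(\Pi e^U)=e^U$ and $\Psi=T\circ F$, so that $T(f)=\Psi(v_f)$. The map $F$ gives the maximum entropy density with prescribed marginals (Csiszár 1975).

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $S_\lambda$ be the Fourier multiplier $\prod_i\chi(t_i/\lambda)$. Choose $\varepsilon>0$ and an integer $Q\ge2$ such that

$$\varepsilon(s+\omega+1)\le\tfrac18,\qquad k\varepsilon\le\tfrac12-\gamma\ \text{ if }s\le2k,\qquad (Q+1)\varepsilon(s-k)\ge1. \tag{5}$$

Let $\mu$ be the power of $2$ in $(n^\varepsilon,2n^\varepsilon]$. Put $\Delta_\mu=S_\mu$, and $\Delta_\lambda=S_\lambda-S_{\lambda/2}$ for dyadic $\lambda>\mu$.

Let $\mathbb P_0$ be the empirical measure of the first $\lceil\sqrt n\rceil$ observations, and let $\mathbb P$ be that of the rest. Divide the rest into $Q$ nearly equal groups, with empirical measures $\mathbb P_1,\dots,\mathbb P_Q$. For $b=(C,\lambda)$, define

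$$\tilde v=S_{\mu/2}\Pi\mathbb P_0,\qquad \hat h^{(i)}_b=P_C\Delta_\lambda(\mathbb P_i-\tilde v).$$

These involve the sample characteristic function only at frequencies supported on faces.

A *block* is a tuple $\mathbf b=(b_1,\dots,b_j)$ with $b_i=(C_i,\lambda_i)$. Put $N_i=\lambda_i^{|C_i|}$. For $A\subset[j]$ with $|A|\ge2$, let

$$\rho_A=n^{-|A|/2}\prod_{i\in A}\lambda_i^s\,\left(\frac{\prod_{i\in A}N_i}{\max_{i\in A}N_i}\right)^{1/2}. \tag{6}$$

A block is *retained* if $\rho_A\le1$ for all such $A$. Only finitely many blocks are retained. The proposed estimate is

$$\hat T=\Psi(\tilde v)+\int\tilde I\,d(\mathbb P-\tilde v)+\sum_{j=2}^Q\frac1{j!}\sum_{\mathbf b\ \mathrm{retained}}\Psi^{(j)}(\tilde v)\big(\hat h^{(1)}_{b_1},\dots,\hat h^{(j)}_{b_j}\big), \tag{7}$$

truncated to $[-n,n]$. Here $\tilde I\in V$ represents the first derivative: $\Psi'(\tilde v)u=\int\tilde Iu$. We set $\hat T=0$ if $\tilde v$ is not of the form $\Pi e^U$ with $U\in V$ smooth.

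A second version, $\hat T^*$, does not use $s$. It is obtained by putting $s=s_*$ in (4)–(6) and replacing $n$ by $n/\log n$ in (6). Vectors are estimated componentwise.

### 2.2 Main theoretical results

By *risk* we mean root mean squared error, in Euclidean norm for vectors. In Theorems 1–3 the dimension is fixed but arbitrary.

**Theorem 1** *Fix a complex $\mathcal C$ and $L>0$, and let $\mathcal F=\mathcal F(\mathcal C,s,L)$.*

(i) *For every functional (3) and every $s>k$, the maximal risk of $\hat T$ over $\mathcal F$ is $O(n^{-1/2}+n^{-\gamma})$.*

(ii) *For every multi-index $a$ and every $s>\max_C|a_C|$, the minimax risk for $\theta_a$ over $\mathcal F$ is of exact order*

$$n^{-1/2}+\max_{C\in\mathcal C}n^{-4(s-|a_C|)/(4s+|C|)}.$$

*The same formula with $a=0$ holds for the entropy $-\int f\log f$.*

(iii) *For $s>m$, the minimax risk for $\boldsymbol\psi_{2m}$ over $\mathcal F$ is of exact order*

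$$r_n=n^{-1/2}+n^{-4(s-m)/(4s+\omega)}. \tag{8}$$

*It is attained by an estimate that depends on $\mathcal C$ only through $\omega$.*

For $s>2k$, let

$$H_f=\sum_{\alpha\in\mathcal A}(-\partial)^\alpha\Big\{\frac{\partial\Phi}{\partial z_\alpha}\big(x,(\partial^\beta f)_{\beta\in\mathcal A}\big)\Big\},$$

and let $I_f$ be the orthogonal projection of $H_f$ in $L^2(f)$ onto the closure of $V$. For $T=\psi_r$ we have $H_f=2\partial^rf$.

**Theorem 2** *Let $T$ be a finite vector of functionals (3), and let $s$ exceed the value $s_*$ of each component. Then, uniformly over $\mathcal F(\mathcal C,s,L)$,*

$$n\,\mathrm E\Big\|\hat T^*-T(f)-\frac1n\sum_{i=1}^n\{I_f(X_i)-\mathrm EI_f(X_1)\}\Big\|^2\to0. \tag{9}$$

*Hence $\sqrt n(\hat T^*-T(f))\to N(0,\Sigma_f)$ in law, where $\Sigma_f=\operatorname{Cov}I_f(X_1)$. In the model $\bigcup_L\mathcal F(\mathcal C,s,L)$, the estimate $\hat T^*$ is regular, and the limit law of every regular estimate is the convolution of $N(0,\Sigma_f)$ with another law.*

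*Remark 1* If every nonempty subset is a face, then $\Sigma_f=4\big(\operatorname{Cov}\{\partial^rf(X_1),\partial^{r'}f(X_1)\}\big)_{r,r'}$ for $\boldsymbol\psi_{2m}$. This is the matrix proposed by Wu et al. (2014). For any other complex, their matrix exceeds $\Sigma_f$ by the covariance matrix of $H_f-I_f$.

### 2.3 Modifications for unknown structure and large dimension

Let $\mathcal C(f)$ be the smallest complex for which $\log f\in V$. Let $\hat f$ be the histogram with $\lceil n^{1/(4d)}\rceil$ bins per axis. Let $\hat{\mathcal C}$ be the smallest complex containing every nonempty $C$ with $\|P_C\log\hat f\|_\infty>1/\log n$. If a bin is empty, take only the singletons.

**Theorem 3** *Let $f$ be a fixed positive $C^s$ density. Suppose that $s>s_*$ for each component of $T$, with $s_*$ computed from $\mathcal C(f)$. Then the estimate $\hat T^*$ built from $\hat{\mathcal C}$ satisfies $\sqrt n(\hat T^*-T(f))\to N(0,\Sigma_f)$ in law, where $\Sigma_f$ is the information bound for $\mathcal C(f)$.*

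Theorem 3 is pointwise in $f$. The uniform statement for an unknown graph is Theorem 1(iii).

So far the constants may depend on $d$. Under weak dependence they can be made independent of it.

**Theorem 4** *Fix $D$, $L$, $m$ and $s>m$. There are $\delta>0$ and $K<\infty$, depending only on these four numbers, with the following property. Let $d$ be arbitrary, and let $\mathcal C$ be a known complex in which each coordinate belongs to at most $D$ faces. Consider the densities in (2) that satisfy $\|U_C\|_\infty\le\delta$ whenever $|C|\ge2$.*

(i) *If $m\ge1$, each ratio $\psi_r/\psi_0$ with $|r|=2m$ has an estimate whose maximal risk is at most $Kr_n$. For $r$ concentrated on one coordinate of a largest face, this order cannot be improved.*

(ii) *If $m=0$, then $d^{-1}\log\psi_0$ has an estimate whose maximal risk is at most $Kr_n$.*

## 3 Examples

We give exact comparisons in place of simulations, and make no claim about computing time.

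*Lattices.* Take a graph that has edges but no triangles, so that $\omega=2$. Theorem 1 gives the following smoothness thresholds for the root $n$ rate.

| Functional | No structure | Markov on the graph |
|---|---|---|
| $\psi_0$ or the entropy | $d/4$ | $1/2$ |
| $\boldsymbol\psi_4$ | $4+d/4$ | $9/2$ |
| $\theta_{(1,\dots,1)}$ | $9d/4$ | $9/2$ |

In the last row the graph reduces the effective order of differentiation as well as the effective dimension.

*Independent coordinates.* Let $f=\prod f_i$ and $c_i=\int f_i^3/(\int f_i^2)^2-1$. The unrestricted information bound for $\psi_0$ is $4\psi_0^2\{\prod_i(1+c_i)-1\}$. Projection onto additive functions gives $\Sigma_f=4\psi_0^2\sum_ic_i$. For identical nonuniform marginals, the relative variance thus falls from exponential to linear in $d$.

*Bandwidths.* The asymptotically optimal scalar bandwidth depends on $f$ through

$$\Big(\sum_{i,j}\int\partial_i^2f\,\partial_j^2f\Big)^{-1/(d+4)}.$$

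This is a function of $(d+4)^{-1}\log\psi_0$ and of the ratios $\psi_r/\psi_0$, which explains the normalizations in Theorem 4.

## 4 Proofs

Constants implied by $\lesssim$ do not depend on $n$, on $f\in\mathcal F$, or on frequencies. We may assume that $n$ is large.

For a continuous $g$, define $A_g:V\to V$ by $A_gw=\Pi(gw)$. When $A_g$ is invertible, put $R_g=A_g^{-1}\Pi$. For positive $g$, invertibility in $L^2$ is immediate, but we need it in the supremum norm. For disjoint marginals see Carlier and Laborde (2020); related operator algebras were studied by Kutsenko (2015). Overlapping faces make the off-diagonal operators noncompact, and we use a spectral radius argument in the manner of Brandenburg (1975).

**Lemma 1** *Let $0<\sigma\le1$ and $L_1>1$. The inverses $A_g^{-1}$ exist on $V$ and are uniformly bounded over all $g\ge1/L_1$ with $\|g\|_{C^\sigma}\le L_1$.*

*Proof* Put $\Theta_g=\Pi(1-g/L_1)\Pi$. Its norm on $L^2$ is at most $\tau=1-L_1^{-2}$. Let $g_M$ be the average of $g$ on each cell of the grid with $M$ intervals per axis. The same $L^2$ bound holds for $\Theta_{g_M}$, and $\|\Theta_g-\Theta_{g_M}\|_{\infty\to\infty}\lesssim M^{-\sigma}$.

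Write $x_i=(a_i+y_i)/M$, with $a_i\in\{0,\dots,M-1\}$ and $y_i\in[0,1)$. Then $J_i$ is the product of an average over $a_i$ and an average over $y_i$, while $g_M$ depends only on $a$. Consequently

$$\Theta_{g_M}^j=\sum_{S\subset[d]}B_S\otimes P_S^y,$$

where the $B_S$ are matrices of order $M^d$ and $P^y_S$ is $P_S$ acting in $y$. The $P_S^y$ are mutually orthogonal nonzero projections, so each $B_S$ has Euclidean operator norm at most $\tau^j$. It follows that

$$\|\Theta_{g_M}^j\|_{\infty\to\infty}\le3^dM^{d/2}\tau^j.$$

Let $\varrho$ be the spectral radius of $\Theta_g$ on $L^\infty$, and let $\varrho'>\varrho$. There is an equivalent norm in which $\|\Theta_g\|\le\varrho'$. Telescoping in that norm gives

$$\|\Theta_g^j-\Theta_{g_M}^j\|_{\infty\to\infty}\le KjM^{-\sigma}(\varrho'+KM^{-\sigma})^{j-1},$$

with $K$ independent of $j$ and $M$. Take $M=\lceil t^j\rceil$ with $t>1$, extract $j$th roots, and let $j\to\infty$. This gives $\varrho\le\max(t^{-\sigma}\varrho',t^{d/2}\tau)$. Letting first $\varrho'\downarrow\varrho$ and then $t\downarrow1$, we obtain $\varrho\le\tau<1$.

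A Neumann series therefore inverts $A_g=L_1(1-\Theta_g)$ on $V$. The set of weights is compact in the supremum norm and inversion is continuous, so the bound is uniform. □

**Lemma 2** *There is $\eta>0$ such that, for every $f\in\mathcal F$, the map $F$ is defined and smooth on $\mathcal B_f=\{v\in V:\|v-v_f\|_\infty<\eta\}$. On this ball $F(v)$ is uniformly bounded above and away from zero, and*

$$\|F^{(j)}(v)(u_1,\dots,u_j)\|_p\lesssim\prod_i\|u_i\|_{p_i}\qquad\text{if }\sum_i1/p_i\le1/p\le1. \tag{10}$$

*If $v$ and the $u_i$ are trigonometric polynomials, then*

$$\partial_l\{F^{(j)}(v)(u_1,\dots,u_j)\}=F^{(j+1)}(v)(u_1,\dots,u_j,\partial_lv)+\sum_iF^{(j)}(v)(u_1,\dots,\partial_lu_i,\dots,u_j). \tag{11}$$

*Proof* The derivative of $U\mapsto\Pi e^U$ is $A_{e^U}$, and its second derivative is bounded on bounded sets. Lemma 1 and the inverse function theorem give a uniform $\eta$, together with uniform bounds on $\log g$ and $A_g^{-1}$ for $g=F(v)$.

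We have $\int uR_gw=\int g(R_gu)(R_gw)$, which is symmetric in $u$ and $w$. By duality and interpolation, the bound on $R_g$ in the supremum norm holds in every $L^p$, $1\le p\le\infty$.

Now $F'(v)u=gR_gu$, and the derivative of $R_g$ in direction $\dot g$ is $-R_g\dot gR_g$. By induction, $F^{(j)}(v)(u_1,\dots,u_j)$ is a finite sum of expressions formed from products, multiplication by $g$ and application of $R_g$, in which each $u_i$ occurs once. Hölder's inequality gives (10).

Finally, $F$ commutes with translations. Differentiating with respect to the translation gives (11). □

The following observation will be used repeatedly:

$$\text{for }v\in V\text{ and }\beta\neq0,\quad\partial^\beta v=0\ \text{ unless the support of }\beta\text{ is a face}. \tag{12}$$

By (10)–(12), for $\alpha\in\mathcal A$ the map $v\mapsto\partial^\alpha F(v)$ is Lipschitz from $C^k$-bounded subsets of $\mathcal B_f$ to the supremum norm. For $\alpha\in\mathcal A+\mathcal A$ the same holds with $C^{2k}$. Since $s>k$, it follows that $\Psi(S_\nu v_f)\to T(f)$ as $\nu\to\infty$.

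**Lemma 3** *Let $v\in\mathcal B_f$ be a trigonometric polynomial with $\|\partial^\beta v\|_\infty\lesssim1$ for $1\le|\beta|\le k$. Let $u_i=P_{C_i}u_i$ be trigonometric polynomials of degree at most $2\lambda_i$ in each variable, where $\lambda_1\ge\dots\ge\lambda_j\ge\mu$. If $\sum_i1/p_i\le1$, then*

$$|\Psi^{(j)}(v)(u_1,\dots,u_j)|\lesssim\prod_{i=1}^j\lambda_i^{k_{C_i}}\|u_i\|_{p_i}. \tag{13}$$

*Suppose in addition that*

$$\|\partial^\beta v\|_\infty\lesssim\mu^{(|\beta|-s)_+}\qquad(1\le|\beta|\le2k). \tag{14}$$

*Then, with $\lambda_2=\mu$ when $j=1$,*

$$|\Psi^{(j)}(v)(u_1,\dots,u_j)|\lesssim\lambda_2^k\prod_{i=2}^j\lambda_i^k\prod_{i=1}^j\|u_i\|_{p_i}. \tag{15}$$

*If $j=1$ and $s>2k$, the factor $\mu^k$ in (15) may be omitted.*

*Proof* By the chain rule, the derivative is a finite sum of terms

$$\int c(x)\prod_{l}\partial^{\alpha_l}\big\{F^{(|A_l|)}(v)(u_i:i\in A_l)\big\}\,dx. \tag{16}$$

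Here $(A_l)$ is a partition of $[j]$, each $\alpha_l$ lies in $\mathcal A$, and $c$ is a partial derivative of $\Phi$ evaluated along $F(v)$.

Expand (16) by (11). Since $u_i$ depends only on $x_{C_i}$, it receives at most $k_{C_i}$ derivatives in a nonzero term. By (12), each new argument $\partial^\beta v$ has $|\beta|\le k$. Inequality (10), Hölder's inequality and Bernstein's inequality now give (13).

For (15), suppose that $1\in A_1$. Write $\alpha_1=\alpha'+\alpha''$, where $\alpha'$ is supported on $C_1$ and $\alpha''$ is supported off $C_1$. Move $\partial^{\alpha'}$ onto the other factors of (16) by integration by parts. In a nonzero term, no derivative now falls on $u_1$.

At most $k$ derivatives have been moved. Each one costs at most a factor $\lambda_2$ if it falls on some $u_i$ with $i\ge2$. By (14), it costs at most a factor $\mu$ if it falls on an occurrence of $v$, including those inside $c$. This proves (15). All derivatives of $v$ that occur have order at most $2k$, so they are bounded when $s>2k$. □

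For a block, write $B=\prod_{i=1}^j\lambda_i^{k_{C_i}-s}$.

**Lemma 4** *For fixed faces $C_1,\dots,C_j$ and a fixed $A\subset[j]$ with $|A|\ge2$,*

$$\sum_{\lambda_1,\dots,\lambda_j}B\min(1,\rho_A)\lesssim n^{-\gamma}.$$

*Proof* The sums over indices outside $A$ are geometric, so we may take $A=[j]$. By (4),

$$B\le\prod_i\lambda_i^{-\gamma(s+|C_i|/4)}.$$

Suppose that $j\ge3$. Bounding the maximum in (6) below by the geometric mean gives

$$\min(1,\rho_A)\le\rho_A^{2\gamma/j}\le n^{-\gamma}\prod_i\lambda_i^{\gamma\{2s/j+|C_i|(j-1)/j^2\}}.$$

The expression in braces is strictly smaller than $s+|C_i|/4$, so all the sums are geometric.

If $j=2$, write $N_1/N_2=2^l$ with $l\in\mathbb Z$. Then $B\le(n\rho_A)^{-\gamma}2^{-\gamma|l|/4}$. For fixed $l$, the pair is determined by $\lambda_1$, and successive values of $\rho_A$ increase by a factor of at least $2^s$. The sum of $\min(\rho_A^{-\gamma},\rho_A^{1-\gamma})$ over these values is therefore bounded. Summing over $l$ finishes the proof. □

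*Proof of Theorem 1* We first prove (i).

*The pilot.* Let $\mathcal E$ be the event that the Fourier coefficients of $\mathbb P_0-f$ have modulus at most $n^{-1/8}$ at all frequencies $t$ that are supported on a face and satisfy $|t|_\infty\le\mu$. Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le4|\mathcal C|(2\mu+1)^\omega\exp(-n^{1/4}/4). \tag{17}$$

Because (7) is truncated, $\mathcal E^c$ contributes $o(n^{-1/2})$ to the risk. From now on we condition on a pilot sample in $\mathcal E$.

Put $h_b=P_C\Delta_\lambda(v_f-\tilde v)$ for $b=(C,\lambda)$. By (5), the random error of $P_C\tilde v$ is $O(\mu^{-s})$ in supremum norm. The usual approximation bounds for the $C^s$ marginals, together with Bernstein's inequality, show that $\tilde v\in\mathcal B_f$, that $\tilde v$ satisfies (14), and that

$$\|h_b\|_\infty\lesssim\lambda^{-s}. \tag{18}$$

*The expansion.* Apply Taylor's formula on the segment from $\tilde v$ to $S_\nu v_f$, along which (13) holds. By (18) and (5), the remainder is $O(\mu^{-(Q+1)(s-k)})=O(n^{-1})$. Letting $\nu\to\infty$ gives

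$$T(f)=\Psi(\tilde v)+\int\tilde I(f-\tilde v)+\sum_{j=2}^Q\frac1{j!}\sum_{\mathbf b}\Psi^{(j)}(\tilde v)(h_{b_1},\dots,h_{b_j})+O(n^{-1}). \tag{19}$$

Each block is $O(B)$, so the series converge absolutely. A discarded block has $\rho_A>1$ for some $A$. By Lemma 4, the discarded blocks contribute $O(n^{-\gamma})$.

*The linear term.* The standard deviation of $\tilde I(X_1)$ is at most a constant times $\sum_C\|P_C\tilde I\|_2$. By Lemma 3, the linear term has error $O(n^{-1/2})$ if $s>2k$. Otherwise its error is $O(\mu^kn^{-1/2})$, which is $O(n^{-\gamma})$ by (5).

*The retained blocks.* Write $\hat h_{b_i}^{(i)}=h_{b_i}+\xi_i$. The $\xi_i$ are independent and centered. The error of a block is $\sum_{A\ne\emptyset}Z_A$, where $Z_A$ is $\Psi^{(j)}(\tilde v)$ evaluated at $\xi_i$ for $i\in A$ and at $h_{b_i}$ for $i\notin A$.

Let $G_i$ be independent standard Gaussian vectors in the spaces of real trigonometric polynomials $w=P_{C_i}w$ of degree at most $2\lambda_i$, equipped with the $L^2$ inner product. The marginal density on $C_i$ is bounded, so for each such $w$,

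$$\mathrm E\langle w,\xi_i\rangle^2\lesssim n^{-1}\|w\|_2^2=n^{-1}\mathrm E\langle w,G_i\rangle^2.$$

In bounding $\mathrm EZ_A^2$ we may therefore replace the $\xi_i$, one at a time, by $n^{-1/2}G_i$. Also $\operatorname{Var}G_i(x)\lesssim N_i$, whence $\mathrm E\|G_i\|_{2j}^2\lesssim N_i$.

Choose $i_0\in A$ with the largest $N_i$. Integrating over $G_{i_0}$ gives the squared $L^2$ dual norm of the form in that argument. Apply (13) with exponent $2$ at $i_0$, exponent $2j$ at the other indices of $A$, and exponent $\infty$ elsewhere. With (18), this yields

$$(\mathrm EZ_A^2)^{1/2}\lesssim B\rho_A\qquad(|A|\ge2). \tag{20}$$

On retained blocks $\rho_A\le1$, so by Lemma 4 these terms contribute $O(n^{-\gamma})$.

If $|A|=1$, order the frequencies and use (15) in place of (13). Since $s>k$, we get

$$(\mathrm EZ_A^2)^{1/2}\lesssim n^{-1/2}\lambda_2^{2k-s}.$$

A retained block satisfies $(\lambda_1\lambda_2)^s\le n$. Thus $\mu\le\lambda_2\le n^{1/(2s)}$, and there are $O(\log^Qn)$ retained blocks for each tuple of faces. The total contribution of these terms is therefore of order at most

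$$\begin{cases}n^{-1/2}\mu^{2k-s}\log^Qn=o(n^{-1/2}),&s>2k,\\ n^{-(s-k)/s}\log^Qn=o(n^{-\gamma}),&s\le2k,\end{cases} \tag{21}$$

where we used $\gamma<(s-k)/s$. The triangle inequality proves (i).

*Lower bounds.* These reduce to the classical construction on one face. Fix $C$ and a small $c>0$. Give the coordinates outside $C$ independent densities $1+c\cos2\pi x_i$, independently of $X_C$. If $X_C$ has density $f_1$, then $\theta_a(f)$ is a fixed positive multiple of $\int(\partial^{a_C}f_1)^2$.

Let $\varphi\ne0$ be smooth, with mean zero and support inside the unit cube of $\mathbb R^C$. Let $\lambda=\lceil n^{2/(4s+|C|)}\rceil$. Compare $f_1=1$ with the uniform mixture of the $n$-sample laws corresponding to

$$f_1(x)=1+c\lambda^{-s}\sum_{l\in\{0,\dots,\lambda-1\}^C}\sigma_l\,\varphi(\lambda x-l),\qquad\sigma_l=\pm1. \tag{22}$$

For small $c$, all the resulting densities belong to $\mathcal F$. With $\sigma'$ an independent copy of $\sigma$, the chi-squared divergence satisfies

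$$1+\chi^2=\mathrm E\Big(1+c^2\|\varphi\|_2^2\lambda^{-2s-|C|}\sum_l\sigma_l\sigma_l'\Big)^n\le\exp\big(c^4\|\varphi\|_2^4\,n^2\lambda^{-4s-|C|}/2\big).$$

The total variation distance is thus at most $1/2$ for small $c$. For every choice of signs, $\theta_a$ differs from its null value by a positive multiple of $\lambda^{-2(s-|a_C|)}$. The entropy differs by at least a positive multiple of $\lambda^{-2s}$.

The lower bound $n^{-1/2}$ follows from the regular submodel $f_1=1+t\cos2\pi x_i$, $i\in C$, near $t=c$, where these functionals have nonzero derivatives. This proves (ii).

For the lower bound in (iii), concentrate $a$, with $|a|=m$, on one coordinate of a largest face. For the upper bound, apply (i) to the complex of all nonempty sets of size at most $\omega$, and note that $k_C\le m$. □

*Proof of Theorem 2* For (9) it suffices to treat one component. Enlarging $L$ if necessary, we may assume that $s_*<s\le s_*+1$. Compute $B$ and $\rho_A$ at $s_*$, where $\gamma=1/2$. Let $\rho_A'$ be $\rho_A$ with $n/\log n$ in place of $n$, so that $\rho_A\le\rho_A'/\log n$.

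By Lemma 4, the terms (20) sum to $O\{(n/\log n)^{-1/2}/\log n\}$. By (5), the bound (18) still holds at the true $s$. Every block therefore gains a factor $\mu^{-(s-s_*)}$, and the discarded blocks sum to $O\{\mu^{-(s-s_*)}(n/\log n)^{-1/2}\}$. Both quantities are $o(n^{-1/2})$. So are (21), since $s_*>2k$, and the remainder in (19). Hence, uniformly in $L^2$,

$$\hat T^*-T(f)=\int\tilde I\,d(\mathbb P-f)+o(n^{-1/2})\qquad\text{on }\mathcal E.$$

With $g=F(\tilde v)$, the symmetry of $R_g$ gives $\tilde I=R_g(gH_g)$. The normal equations give $I_f=R_f(fH_f)$. On $\mathcal E$ we have $\tilde v\to v_f$ in $C^{2k}$, uniformly over the class. The Lipschitz property noted after (12) then gives $\|\tilde I-I_f\|_\infty\to0$. Replacing $\mathbb P$ by the full empirical measure costs $o(n^{-1/2})$, and (9) follows.

The scores of the model lie in the closure of the centered elements of $V$ in $L^2(f)$. The paths $f_t\propto fe^{tw}$, with $w\in V$ a trigonometric polynomial, supply a dense linear space of such scores. Along these paths,

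$$\frac d{dt}T(f_t)\Big|_{t=0}=\operatorname{Cov}_f(H_f,w)=\operatorname{Cov}_f(I_f,w).$$

Thus $I_f-\mathrm EI_f$ is the efficient influence function. For a linear tangent set, an estimate that is asymptotically linear in the efficient influence function is regular, and every regular limit law has the corresponding normal law as a convolution factor (van der Vaart 1998, Theorem 25.20 and Lemma 25.23). □

*Proof of Theorem 3* Hölder continuity, positivity and Hoeffding's inequality give $\|\log\hat f-\log f\|_\infty=O_p(n^{-c})$ for some $c>0$. Each of the finitely many norms $\|P_C\log f\|_\infty$ is either zero or a fixed positive number. Hence $\Pr\{\hat{\mathcal C}=\mathcal C(f)\}\to1$, and Theorem 2 applies. □

For Theorem 4 we decompose the functional into contributions from connected sets of coordinates. Cocco and Monasson (2012) used such a decomposition for the entropy of Ising models. From here on, constants do not depend on $d$. Note that $\omega\le D$.

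For $v\in V$ with $\int v=1$, let $v^C$ be its marginal on $C$. Put

$$\pi_i=v^{\{i\}},\qquad\pi^W=\prod_{i\in W}\pi_i,\qquad\operatorname{dep}(v)=\max_C\|v^C/\pi^C-1\|_\infty.$$

Define $P_C^\pi$ as $P_C$ was defined, but with averages taken against the $\pi_i$. With $q_C=P_C^\pi(v^C/\pi^C)$, we have

$$v^C/\pi^C=1+\sum_{\emptyset\ne S\subset C}q_S. \tag{23}$$

For $W\subset[d]$, let $F_W$ be the map $F$ on $\mathbb T^W$ for the complex of faces contained in $W$. It depends on $v$ only through the marginals on those faces.

**Lemma 5** *There is $\delta_0=\delta_0(D)>0$ with the following property. Fix continuous densities $\pi_i$ with values in $[1/L_1,L_1]$. On the set of complex $v$ with these one-dimensional marginals and $\operatorname{dep}(v)<\delta_0$, each $F_W$ has an analytic branch $g=F_W(v)$, real for real $v$, such that*

$$\max\big\{\|g\|_\infty,\ \|R_g\|_{\infty\to\infty},\ |\psi_0(g)|^{-1},\ |\log\psi_0(g)|\big\}\le K^{|W|},\qquad K=K(D,L_1).$$

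*Proof* We begin with the classical polymer induction (Gruber and Kunz 1971). For complex functions $w_C(x_C)$ with $\|w_C\|_\infty\le\delta_1$, put

$$Z_Y=\int\pi^Y\exp\sum_{C\subset Y}w_C.$$

For a face $A\subset Y$, let $Z_Y(x_A)$ be the same average with $x_A$ held fixed. Expand $\prod_C\{1+(e^{w_C}-1)\}$. In each term, collect the family $\mathcal X$ of chosen faces that are linked to $A$ through intersecting chosen faces. This gives

$$Z_Y(x_A)=\sum_{\mathcal X}\zeta_{\mathcal X}(x_A)\,Z_{Y\setminus(A\cup\bigcup\mathcal X)},\qquad\zeta_\emptyset=1,\quad|\zeta_{\mathcal X}|\le(2\delta_1)^{|\mathcal X|}. \tag{24}$$

There are at most $K_0^l$ such families of size $l$, where $K_0=K_0(D)$. Choose $\delta_1$ so that $\sum_{l\ge1}(2^{D+1}K_0\delta_1)^l\le1/2$.

We claim that $Z_Y\neq0$ and $|Z_Y/Z_{Y\setminus\{i\}}-1|\le1/2$ for $i\in Y$. This follows by induction on $|Y|$ from (24) with $A=\{i\}$, since the induction hypothesis bounds each partition function on the right by $2^{D|\mathcal X|}|Z_{Y\setminus\{i\}}|$. A second use of (24) gives $|Z_Y(x_C)/Z_Y|\le2^{D+1}$.

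Now restrict to $w_C=P_C^\pi w_C$, and let $g=\pi^We^{\sum w_C}/Z_W$. Consider the analytic map

$$(w_C)_{C\subset W}\longmapsto\big(P_C^\pi(g^C/\pi^C)\big)_{C\subset W},$$

with the maximum of the supremum norms on both sides. It is bounded by $2^{2D+1}$ on the ball of radius $\delta_1$. It fixes zero, and its derivative there is the identity. By Cauchy's estimates and the inverse function theorem, it has an analytic inverse on a ball whose radius depends only on $D$. We may take this inverse to have values of norm at most $\delta_1/2$ and derivative of norm at most $2$. In view of (23), this constructs $F_W$.

The bound on $g$ follows from $|Z_W|\ge2^{-|W|}$. To solve $A_gw=u$, write $u=(\int u)\Pi g+u'$, so that $\int u'=0$. The derivative of the inverse map turns the change of marginals $u'$ into a unique family $(\dot w_C)$ of norm $O(\|u'\|_\infty)$. The unique solution is

$$w=\sum_C\dot w_C-\int g\sum_C\dot w_C+\int u,$$

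which gives the bound on $R_g$.

Finally, $\psi_0(g)=Z_W'Z_W^{-2}\prod_{i\in W}\int\pi_i^2$, where $Z'$ is formed from the potentials $2w_C$ and the normalized densities $\pi_i^2$. The ratio bounds for $Z$ and $Z'$ give the last two estimates. □

*Proof of Theorem 4* The conditional density of $X_C$ given the other coordinates involves a bounded number of potentials. It is therefore bounded in $C^s$ and bounded away from zero. It also lies within a factor $e^{\pm O(\delta)}$ of the product of the normalized densities $e^{U_{\{i\}}}$, $i\in C$. Averaging shows that the face marginals are uniformly bounded in $C^s$ and away from zero, and that $\operatorname{dep}(v_f)\lesssim\delta$.

*Decomposition.* For (i), let $W_0$ be the support of $r$. For $W\supset W_0$, define

$$\Psi_W=\frac{\psi_r\circ F_W}{\psi_0\circ F_W},\qquad\phi_W=\sum_{W_0\subset Y\subset W}(-1)^{|W\setminus Y|}\Psi_Y.$$

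By Möbius inversion, the target equals $\sum_W\phi_W(v_f)$.

An independent factor in coordinates outside $W_0$ cancels from the ratio. Hence $\phi_W=0$ unless every coordinate of $W$ is connected to $W_0$ through faces contained in $W$. There are at most $K^l$ such sets of size $l$.

For the same reason, $\phi_W(v)=0$ if, for some $i\in W\setminus W_0$, all $q_C$ with $i\in C$ vanish. Indeed, (23) and uniqueness then give $F_{Y\cup\{i\}}=F_Y\pi_i$ for all $Y\not\ni i$. Multiply each $q_C$ by its own scalar variable. Every monomial in the resulting power series for $\phi_W$ must involve faces that cover $W\setminus W_0$. Thus $\phi_W$ vanishes to order at least $|W\setminus W_0|/\omega$ at $q=0$, for every choice of $\pi$. Its $j$th derivative consequently vanishes there to order at least $|W\setminus W_0|/\omega-j$.

*Summable bounds.* Take $k_C=m$ for every face, choose $\varepsilon$ and $Q$ by (5), and let $j\le Q+1$. Let $v$ be a real trigonometric polynomial that satisfies the derivative hypotheses of Lemma 3, with $\pi_i\in[1/L_1,L_1]$ and $\operatorname{dep}(v)\le K_1\delta$. Define $v(z)$ by the marginals

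$$v(z)^C=(1-z)\pi^C+zv^C,\qquad|z|<R=\delta_0/(K_1\delta).$$

Lemma 5 applies on this disc.

The proofs of (10), (11), (13) and (15) remain valid at $v(z)$ for the quadratic functionals $\psi_r$ and $\psi_0$. They use a bounded number of factors $\|g\|_\infty$, $\|R_g\|$ and $\|\partial^\beta v(z)\|_\infty$ with $\beta\ne0$. Each factor of the last kind involves at most $D$ faces. By the quotient rule and Lemma 5, the bounds of Lemma 3 therefore hold for $\phi_W$ at $v(z)$ with constant $K_\delta K_2^{|W|}$. Here $K_2$ is independent of $\delta$, and $K_\delta$, which absorbs a fixed power of $R$, is independent of $W$.

The function $z\mapsto\phi_W^{(j)}(v(z))(u_1,\dots,u_j)$ is analytic and has a zero at $z=0$ of the order found above. By the Schwarz lemma, the constant at $z=1$ improves to

$$K_\delta K_2^{|W|}R^{\,j-|W\setminus W_0|/\omega}. \tag{25}$$

The derivative vanishes unless all $C_i\subset W$, which leaves at most $(D|W|)^j$ tuples of faces. Fix $\delta$ so small that the sum of (25), over these tuples and over all contributing $W$ of size $l$, is $O(e^{-l})$.

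*The estimate.* Put $\Psi^\sharp=\sum_{|W|\le\log n}\phi_W$. The case $j=0$, applied at $S_\nu v_f$ as $\nu\to\infty$, shows that $\Psi^\sharp(v_f)$ differs from the target by $O(n^{-1})$. Moreover, $\Psi^\sharp$ involves at most $n^K$ faces. It satisfies the bounds of Lemma 3 with constants that depend on $(C_1,\dots,C_j)$ and have a uniformly bounded sum.

Use (7) with $\Psi^\sharp$ in place of $\Psi$, setting the estimate to zero when it is undefined. Impose $\mathcal E$ only on the faces involved, so that (17) remains negligible. On $\mathcal E$, for large $n$ and suitable $L_1$ and $K_1$ independent of $\delta$, the segments used in (19) satisfy the conditions placed above on $\pi$ and $\operatorname{dep}$ on these faces.

The proof of Theorem 1(i) used only the bounds on the face marginals and Lemma 3. It treated one tuple of faces at a time and then applied the triangle inequality. It therefore gives risk at most $Kr_n$.

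For the lower bound, use (22) and the submodel following it, with $c$ small enough to respect $\delta$. Under (22) the ratio changes by at least a positive multiple of $\lambda^{-2(s-m)}$, and in the submodel it has a nonzero derivative. This proves (i).

For (ii), take $W_0=\emptyset$ and $\Psi_W=\log\psi_0\circ F_W$, with $\Psi_\emptyset=0$. This functional is additive over independent factors. Hence $\phi_W=0$ for disconnected $W$, and the statement about the order of vanishing holds whenever $|W|\ge2$. Singletons are covered directly by Lemma 5. The preceding argument estimates each quantity

$$T_i=\sum_{W\ni i}\phi_W(v_f)/|W|$$

with risk at most $Kr_n$. Since $d^{-1}\log\psi_0=d^{-1}\sum_iT_i$, the average of these estimates has the same risk bound. □
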